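# Maxisets for μ-thresholding rules: a zero–one law and the optimal thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine for which thresholds Autin's description of the maxiset of a μ-thresholding rule is valid. For rules built on seminorms, with a threshold exceeding the median noise score by a fixed factor, we prove a zero–one law. The maxiset is Autin's intersection of three spaces if the zero function is estimated at the prescribed rate, and it is empty otherwise. The results cover the Besov risk and the $\mathbb L_p$ risk, and they include the critical thresholds. For the whole class of μ-thresholding rules, the condition $m\ge4\sqrt{p+1}$ is replaced by $m\ge2\sqrt{1+sp/(1+2s)}$, which is necessary and sufficient for the usual rates. We also find the exact constants for hard, block and tree thresholding.

**Keywords** Block thresholding · Ehrhard's inequality · Maximal space · Threshold calibration · Tree thresholding

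**Mathematics Subject Classification** Primary 62G05 · Secondary 62G20 · 60E15

## 1 Introduction

The maxiset of an estimator is the set of all functions that it recovers at a prescribed rate. Cohen et al. (2001) and Kerkyacharian and Picard (2000) computed it for hard thresholding. Autin (2008a) treated the μ-thresholding rules, which keep an empirical wavelet coefficient when a score $\mu_{jk}$ exceeds $\lambda=m\varepsilon\sqrt{\log(1/\varepsilon)}$. His Theorem 3.1 identifies the maxiset under the $\mathcal B^0_{p,p}$ risk with an intersection of three spaces, provided that $m\ge4\sqrt{p+1}$. For $p=2$, this is about 3.5 times the universal threshold $m=2$.

The theory has since been developed for tree rules (Autin 2008b; Autin et al. 2011), block rules (Chesneau 2008; Autin et al. 2014), combined rules (Autin et al. 2012) and multivariate rules (Autin et al. 2015). To our knowledge, the conditions on the threshold in these maxiset theorems are only sufficient. Lower bounds on tuning constants are known in related problems (Birgé and Massart 2007; Reynaud-Bouret and Rivoirard 2010).

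Here we obtain necessary and sufficient conditions. Theorem 3.1 replaces the assumption of a large threshold by a condition on the risk at $f=0$. For scores that are seminorms, the maxiset is empty when this condition fails. The theorem applies to the $\mathbb L_p$ risk and to thresholds of other orders, such as $\lambda\asymp\varepsilon$. Theorem 3.2 deduces the optimal form of Autin's theorem, with the exact logarithmic factor at the boundary.

Bounding a risk by its value at zero plus a deterministic term is the idea of the oracle inequalities of Donoho and Johnstone (1994) and Cai (1999), which concern particular rules. For a general score, the triangle inequality gives such a bound only with the null risk of a *smaller* threshold, and this loses the critical cases. We avoid that loss by a dimension-free estimate for thin shells, derived from the inequality of Ehrhard (1983).

Section 2 sets out the model and the rules. Section 3 contains the main theorems. Section 4 gives the exact thresholds for block and tree rules.

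## 2 Model and classes of rules

### 2.1 Model and risks

We observe $X_\varepsilon(dt)=f(t)\,dt+\varepsilon W(dt)$ on $[0,1]$. Let $(\psi_i)_{i\in\Lambda}$ be the periodized orthonormal basis generated by a compactly supported $C^1$ wavelet. Its indices are $o=(-1,0)$ and the pairs $i=(j,k)$ with $j\ge0$ and $0\le k<2^j$. We identify $f$ with its coefficients $\beta$. The observations are then
$$y_i=\beta_i+\varepsilon\xi_i,\qquad \xi_i\ \text{independent }\mathcal N(0,1).$$

Put $\Delta_o=[0,1)$, $\Delta_{jk}=[k2^{-j},(k+1)2^{-j})$, $w_i=|\Delta_i|^{1-p/2}$ and $w(A)=\sum_{i\in A}w_i$. For fixed $1\le p,q<\infty$, the loss is measured by
$$\|x\|^p=\int_0^1\Big(\sum_i|x_i|^q|\Delta_i|^{-q/2}\mathbf 1_{\Delta_i}(t)\Big)^{p/q}dt .$$
This norm is nondecreasing in each $|x_i|$. For $q=p$ it gives the Besov loss $\sum_iw_i|x_i|^p$ of Autin (2008a). For $q=2$ and $p>1$ it is equivalent to the $\mathbb L_p$ norm (Meyer 1992, Chap. 6). When $q=p$, Sect. 3 only uses that level $j$ has order $2^j$ indices, so it also applies with Autin's boundary indices.

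**Lemma 2.1** *Let $A\subset B$ be finite sets of indices. With constants depending only on $p$ and $q$:*

(a) $\|\mathbf 1_A\|^p\asymp w(A)$.

(b) $\|x\mathbf 1_A\|^p\le C\sum_{i\in A}w_i(1+|x_i|)^{p+1}$.

(c) *If $x$ and $B$ are fixed, and $A$ is random with $\mathbb P(i\in A)\le\pi$ for all $i$, then* $\mathbb E\|x\mathbf 1_A\|^p\le\pi^{\min(1,p/q)}\|x\mathbf 1_B\|^p$.

*Proof* Part (a) is the property of Temlyakov (1998). Among the intervals $\Delta_i$, $i\in A$, that contain a given point, each dyadic length occurs at most twice. So $(\sum|\Delta_i|^{-q/2})^{p/q}$ and $\sum|\Delta_i|^{-p/2}$, summed over these intervals, are both comparable to the largest $|\Delta_i|^{-p/2}$. Integration gives (a).

For (b), let $\Sigma$ be the sum on the right and $A_n=\{i\in A:2^n\le1+|x_i|<2^{n+1}\}$. Then $w(A_n)\le2^{-n(p+1)}\Sigma$, and $\|x\mathbf 1_A\|\le C\sum_{n\ge0}2^nw(A_n)^{1/p}\le C\Sigma^{1/p}$.

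For (c), let $a_i$ be the summands in the definition of the norm. If $p\le q$, apply Jensen's inequality to $(\sum_Aa_i)^{p/q}$. If $p>q$, bound this quantity by $(\sum_Ba_i)^{p/q-1}\sum_Aa_i$ and take expectations. □

We use the threshold $\lambda\in(0,\lambda_0]$, with $\lambda_0<1$, as the parameter, and we write
$$\varepsilon=\varepsilon(\lambda),\qquad\tau=\lambda/\varepsilon,\qquad L=\log(1/\varepsilon).$$
A positive function $g$ is *moderate* if, for some $C$ and $d$,
$$g(\lambda')\le C\max(\lambda/\lambda',\lambda'/\lambda)^d\,g(\lambda)\qquad\text{for all }\lambda,\lambda'\le\lambda_0 .$$
Throughout, $\varepsilon(\cdot)$ and the rate $r(\cdot)$ are moderate. The *standard calibration* $\lambda=m\varepsilon\sqrt L$ is allowed for every $m>0$, since it gives $\varepsilon\asymp\lambda(\log(1/\lambda))^{-1/2}$. For $s>0$ we put
$$\gamma=\frac{2sp}{1+2s}\in(0,p).$$
Autin's rates are $r=u(\lambda)^\gamma$, where $u$ is increasing and doubling and $u(\lambda)\ge\varepsilon$. They are moderate. We call *usual rates* the functions $r=\varepsilon^\gamma L^b$ with $b\ge0$. Up to constants, $b=0$ corresponds to $u=\varepsilon$, and $b=\gamma/2$ to $u=\lambda$ under the standard calibration.

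Let $j_\lambda$ be the smallest integer with $2^{-j_\lambda}\le\lambda^2$, and let $I_\lambda=\{(j,k)\in\Lambda:j<j_\lambda\}$. Then
$$\#I_\lambda\asymp\lambda^{-2},\qquad w(I_\lambda)\asymp\lambda^{-p}.\tag{2.1}$$
Asymptotic notation refers to $\lambda\to0$. Constants $c,C>0$ may depend on $f$ and on the fixed parameters, but not on $\lambda$ or on the indices.

### 2.2 Rules and examples

A *rule* $\mu$ is a family of continuous scores $\mu_i(\lambda,\cdot):\mathbb R^{I_\lambda}\to\mathbb R_+$, $i\in I_\lambda$. Its selected set, estimator and risk are
$$\hat G=\{i\in I_\lambda:\mu_i(\lambda,y)>\lambda\},\qquad\hat f_\mu=\sum_{i\in\hat G}y_i\psi_i,\qquad R_\mu(\lambda,f)=\mathbb E\|y\mathbf 1_{\hat G}-\beta\|^p .$$
Its maxiset is $\mathrm{MS}(\mu,r)=\{f:R_\mu(\lambda,f)=O(r(\lambda))\}$.

**Definition 2.1**

1. A rule $\mu$ is *regular* if there are $D\ge1$ and $0\le\theta<1$ such that, for all $x$,
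$$\mu_i(K\lambda,x)\le DK^\theta\mu_i(\lambda,x)\qquad(K\ge1,\ K\lambda\le\lambda_0,\ i\in I_{K\lambda}).\tag{2.2}$$
2. A rule $N$ is *convex* if each $N_i(\lambda,\cdot)$ is a seminorm.
3. A rule $\mu$ is *controlled* by a convex rule $N$ if, for all $\lambda,i,x,x'$,
$$|\mu_i(\lambda,x)-\mu_i(\lambda,x')|\le N_i(\lambda,x-x').\tag{2.3}$$
4. A convex rule $N$ *has a gap* if there is $\eta\in(0,1)$ such that, for small $\lambda$ and all $i\in I_\lambda$,
$$\mathbb P\big(N_i(\lambda,\xi)\le(1-\eta)\tau\big)\ge1/2.\tag{2.4}$$

The rules of Autin's theorem are those that satisfy (2.2) with $D=1$, $\theta=0$ and are controlled by the *global maximum rule*
$$N_i^\infty(\lambda,x)=\max_{i'\in I_\lambda}|x_{i'}| .$$
Under the standard calibration, $N^\infty$ has a gap whenever $m>2$. Indeed, if $(1-\eta)m>2$, then
$$\mathbb P\big(N_i^\infty(\lambda,\xi)>(1-\eta)\tau\big)\le C\lambda^{-2}\varepsilon^{(1-\eta)^2m^2/2}\to0 .$$
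Hence every convex rule of Autin's class has a gap when $m>2$.

Every convex rule is controlled by itself. All five examples of Autin (2008a) are convex: hard, mean-block, maximum-block, maximean-block and hard tree thresholding.

Condition (2.2) also admits scores that are not monotone in $\lambda$. For instance, take mean-block scores on blocks that merge as $\lambda$ decreases and have sizes of order $\min(2^j,\log^a(1/\lambda))$. The sizes at $\lambda$ and $K\lambda$ differ by a factor $O((1+\log K)^a)$, so (2.2) holds with $\theta=1/2$. Blocks that are redrawn in a non-nested way need not give a regular rule.

## 3 Maxisets and the risk at zero

### 3.1 Functional spaces

For $a>0$, put $G(\lambda,a)=\{i\in I_\lambda:\mu_i(\lambda,\beta)>a\lambda\}$.

**Definition 3.1** We set
$$\begin{aligned}\mathcal B(r)&=\{f:\|\beta\mathbf 1_{\Lambda\setminus I_\lambda}\|^p=O(r)\},\\
W_\mu(r)&=\{f:\|\beta\mathbf 1_{I_\lambda\setminus G(\lambda,1/2)}\|^p=O(r)\},\\
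W^*_\mu(r)&=\{f:\varepsilon^pw(G(\lambda,2))=O(r)\},\end{aligned}$$
and $\mathcal A_\mu(r)=\mathcal B(r)\cap W_\mu(r)\cap W_\mu^*(r)$.

Take $q=p$, $r=u^\gamma$ and the standard calibration. These are then Autin's spaces $\mathcal B^{s/(1+2s)}_{p,\infty}(u)$, $W_{\mu,u}(\frac p{1+2s},p)$ and $W^*_{\mu,u}(\frac p{1+2s},p)$, with the suprema taken over small $\lambda$ as in his proof. For a usual rate they do not depend on $m$.

We shall write
$$U(\lambda,a)=\|\beta\mathbf 1_{\Lambda\setminus G(\lambda,a)}\|^p,\qquad V(\lambda,a)=\varepsilon^pw(G(\lambda,a)).$$
Thus $f\in\mathcal A_\mu(r)$ if and only if $U(\lambda,1/2)+V(\lambda,2)=O(r)$.

### 3.2 Main result

**Theorem 3.1** *Let $\mu$ be a regular rule, controlled by a convex rule $N$ that has a gap.*

(a) $\mathrm{MS}(\mu,r)\subset\mathcal A_\mu(r)$.

(b) *Every $f\in\mathcal A_\mu(r)$ satisfies* $R_\mu(\lambda,f)=O\big(r(\lambda)+R_N(\lambda,0)\big)$.

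(c) *Every convex rule $N$, with or without a gap, satisfies $R_N(\lambda,f)\ge2^{-p}R_N(\lambda,0)$ for all $f$ and $\lambda$.*

*In particular, every regular convex rule $\mu$ with a gap obeys the zero–one law*
$$\mathrm{MS}(\mu,r)=\begin{cases}\mathcal B(r)\cap W_\mu(r)\cap W_\mu^*(r)&\text{if }R_\mu(\lambda,0)=O(r(\lambda)),\\ \varnothing&\text{otherwise.}\end{cases}\tag{3.1}$$

The proof uses three lemmas. The first is a quantitative form of the change of scale in Autin's proof.

**Lemma 3.1** *Let $\mu$ be regular and $a_0>0$. If $U(\lambda,a_0)=O(r)$, there are $C,d$ such that, for all $a>0$ and $\lambda\le\lambda_0$,*
$$U(\lambda,a)\le C(1+a)^dr(\lambda).$$
*Likewise, if $V(\lambda,a_0)=O(r)$, then $V(\lambda,a)\le C(1+1/a)^dr(\lambda)$.*

*Proof* The assumption on $U$ implies $\|\beta\|<\infty$. On any interval $[\lambda_1,\lambda_0]$ with $\lambda_1>0$, $V$ is bounded and $r$ is bounded below. So each assumed bound holds uniformly on $(0,\lambda_0]$. For $a\ge a'$, condition (2.2) gives
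$$G(K\lambda,a')\subset G(\lambda,a)\qquad\text{if }K=(Da/a')^{1/(1-\theta)}\text{ and }K\lambda\le\lambda_0.\tag{3.2}$$

Since $U$ increases with $a$, it suffices to consider $a\ge a_0$. Take $a'=a_0$ in (3.2). If $K\lambda\le\lambda_0$, then $U(\lambda,a)\le U(K\lambda,a_0)\le Cr(K\lambda)$. Otherwise $U(\lambda,a)\le\|\beta\|^p\le Cr(\lambda_0)$ and $\lambda_0/\lambda<K$. As $r$ is moderate, both bounds are at most $CK^{d'}r(\lambda)$ for some $d'$.

Since $V$ decreases with $a$, it suffices to consider $a\le a_0$. With $K=(Da_0/a)^{1/(1-\theta)}$, (3.2) gives $G(\lambda,a)\subset G(\lambda/K,a_0)$. Hence, for some $d'$,
$$V(\lambda,a)\le C\Big(\frac{\varepsilon(\lambda)}{\varepsilon(\lambda/K)}\Big)^pr(\lambda/K)\le CK^{d'}r(\lambda).\qquad\square$$

**Lemma 3.2** *For any rule $\mu$, let $\pi_i=\mathbb P(i\in\hat G)$, $i\in\Lambda$. Then*
$$\|\beta\mathbf 1_{\{i:\pi_i\le1/2\}}\|^p+\varepsilon^pw(\{i:\pi_i\ge1/2\})\le CR_\mu(\lambda,f).$$

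*Proof* The error has coordinates $-\beta_i$ outside $\hat G$ and $\varepsilon\xi_i$ on $\hat G$. By Jensen's inequality,
$$R_\mu(\lambda,f)\ge\mathbb E\|\beta\mathbf 1_{\Lambda\setminus\hat G}\|^p\ge\|((1-\pi_i)\beta_i)_i\|^p,$$
which bounds the first term. By Lemma 2.1(a),
$$R_\mu(\lambda,f)\ge c\,\varepsilon^p\sum_iw_i\,\mathbb P(i\in\hat G,\ |\xi_i|>1/4).$$
Since $\mathbb P(|\xi_i|\le1/4)<1/4$, the probability in the sum is at least $1/4$ when $\pi_i\ge1/2$. □

We next recall three classical facts on a standard Gaussian vector $\xi$ of $\mathbb R^n$. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density.

- (Khatri 1967; Šidák 1967) If $A$ is closed, convex and symmetric, then $\mathbb P(\xi\in A,|\xi_i|\le1)\ge\mathbb P(\xi\in A)\,\mathbb P(|\xi_i|\le1)$.
- (Borell 1975) If $F$ is $\sigma$-Lipschitz for the Euclidean norm and $\mathbb P(F(\xi)\le a)\ge1/2$, then $\mathbb P(F(\xi)>a+x)\le e^{-x^2/(2\sigma^2)}$ for $x\ge0$.
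- (Ehrhard 1983) If $A_0,A_1$ are convex sets with Gaussian measures in $(0,1)$ and $0\le\rho\le1$, then
$$\Phi^{-1}\big(\mathbb P(\xi\in(1-\rho)A_0+\rho A_1)\big)\ge(1-\rho)\Phi^{-1}\big(\mathbb P(\xi\in A_0)\big)+\rho\,\Phi^{-1}\big(\mathbb P(\xi\in A_1)\big).$$

**Lemma 3.3** *Let $N$ be a seminorm on $\mathbb R^n$, $\tau>0$ and $\alpha=\mathbb P(N(\xi)>\tau)$. For each coordinate $i$,*
$$\mathbb P(|\xi_i|>1,\ N(\xi)>\tau)\ge\alpha/4.\tag{3.3}$$
*Assume moreover that $\mathbb P(N(\xi)\le(1-\eta)\tau)\ge1/2$, with $\eta\in(0,1)$. Then*
$$\mathbb P(N(\xi)>(1+x)\tau)\le e^{-x^2/8}\qquad(x\ge0),\tag{3.4}$$
*and, for all $\zeta>0$ and $0\le\delta\le\eta/2$,*
$$\mathbb E\Big[(1+|\xi_i|)^{p+1}\mathbf 1\{(1-\delta)\tau<N(\xi)\le\tau\}\Big]\le C(\alpha+\delta^\zeta),\tag{3.5}$$
*where $C$ depends only on $p$, $\eta$ and $\zeta$.*

*Proof* We may assume $N\not\equiv0$. The events $\{N(\xi)\le\tau\}$ and $\{|\xi_i|\le1\}$ are nonnegatively correlated, hence so are their complements. As $\mathbb P(|\xi_i|>1)>1/4$, this proves (3.3).

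Let $\sigma$ be the maximum of $N$ on the Euclidean unit sphere, so that $N$ is $\sigma$-Lipschitz. By the Hahn–Banach theorem, some linear form $\ell$ of Euclidean norm $\sigma$ satisfies $|\ell|\le N$. Thus $1/2\le\mathbb P(\sigma|\xi_1|\le\tau)\le\tau/\sigma$. So $\sigma\le2\tau$, and Borell's inequality gives (3.4).

For (3.5), put $z=\Phi^{-1}(1-\alpha)\in[0,\infty)$ and $\rho=\delta/\eta\le1/2$. Apply Ehrhard's inequality to $A_0=\{N\le\tau\}$ and $A_1=\{N\le(1-\eta)\tau\}$. It gives $\mathbb P(N(\xi)\le(1-\delta)\tau)\ge\Phi((1-\rho)z)$. The event in (3.5) therefore has probability at most
$$\Phi(z)-\Phi((1-\rho)z)\le\rho z\,\varphi((1-\rho)z).$$
Split the expectation according to whether $|\xi_i|\le2z$, and use the Cauchy–Schwarz inequality on $\{|\xi_i|>2z\}$. The left side of (3.5) is then at most
$$C\rho(1+z)^{p+2}\varphi((1-\rho)z)+Ce^{-z^2}.\tag{3.6}$$
The Mills ratio bound $\alpha\ge\varphi(z)/(1+z)$ shows that the second term is at most $C\alpha$. For the first term there are two cases.

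If $\rho(1+z)^{p+3}\le1$, then $\varphi((1-\rho)z)\le e^{\rho z^2}\varphi(z)\le e\,\varphi(z)$. The first term is then at most $C\varphi(z)/(1+z)\le C\alpha$.

If $\rho(1+z)^{p+3}>1$, it is at most
$$C(1+z)^{p+2}e^{-z^2/8}\le C(1+z)^{-\zeta(p+3)}\le C\rho^\zeta.\qquad\square$$

For any convex rule $N$, write $\alpha_i=\mathbb P(N_i(\lambda,\xi)>\tau)$. Lemma 2.1(a) and (3.3) give
$$\varepsilon^p\sum_{i\in I_\lambda}w_i\alpha_i\le CR_N(\lambda,0).\tag{3.7}$$

*Proof of Theorem 3.1* (a) By (2.3) and (2.4), for each $i\in I_\lambda$ we have $|\mu_i(\lambda,y)-\mu_i(\lambda,\beta)|\le(1-\eta)\lambda$ with probability at least $1/2$. Hence $\pi_i\le1/2$ outside $G(\lambda,\eta)$, and $\pi_i\ge1/2$ on $G(\lambda,2)$. Lemma 3.2 yields
$$U(\lambda,\eta)+V(\lambda,2)\le CR_\mu(\lambda,f).$$
If the right side is $O(r)$, Lemma 3.1 shows that $f\in\mathcal A_\mu(r)$.

(b) Let $f\in\mathcal A_\mu(r)$, and let $d$ be an exponent valid in both bounds of Lemma 3.1. We have $R_\mu(\lambda,f)\le2^{p-1}(B_1+B_2)$, where
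$$B_1=\mathbb E\|\beta\mathbf 1_{\Lambda\setminus\hat G}\|^p,\qquad B_2=\mathbb E\|\varepsilon\xi\mathbf 1_{\hat G}\|^p .$$

To bound $B_1$, partition $G(\lambda,2)$ into the sets $\Gamma_n=G(\lambda,n)\setminus G(\lambda,n+1)$, $n\ge2$. If $i\in\Gamma_n\setminus\hat G$, then $N_i(\lambda,\xi)>(n-1)\tau$ by (2.3). By (3.4), this has probability at most $e^{-(n-2)^2/8}$. Minkowski's inequality and Lemmas 2.1(c) and 3.1 give
$$B_1^{1/p}\le U(\lambda,2)^{1/p}+\sum_{n\ge2}e^{-c(n-2)^2}U(\lambda,n+1)^{1/p}\le Cr^{1/p}.$$

To bound $B_2$, put $\delta_i=\mu_i(\lambda,\beta)/\lambda$. If $i\in\hat G$, then $N_i(\lambda,\xi)>(1-\delta_i)\tau$ by (2.3). So $\hat G\subset G(\lambda,\eta/2)\cup S_0\cup S_1$, where
$$\begin{aligned}S_0&=\{i\in I_\lambda:N_i(\lambda,\xi)>\tau\},\\
S_1&=\{i\in I_\lambda:0<\delta_i\le\eta/2,\ (1-\delta_i)\tau<N_i(\lambda,\xi)\le\tau\}.\end{aligned}$$
By Lemmas 2.1(b) and 3.1,
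$$\mathbb E\|\varepsilon\xi\mathbf 1_{G(\lambda,\eta/2)}\|^p\le CV(\lambda,\eta/2)\le Cr .$$
By definition, $\mathbb E\|\varepsilon\xi\mathbf 1_{S_0}\|^p=R_N(\lambda,0)$. For $S_1$, apply Lemma 2.1(b) and (3.5) with $\zeta=d+1$. Then use (3.7), and group the indices according to $2^{-n-1}<\delta_i\le2^{-n}$:
$$\begin{aligned}\mathbb E\|\varepsilon\xi\mathbf 1_{S_1}\|^p&\le C\varepsilon^p\sum_{i:\,0<\delta_i\le\eta/2}w_i(\alpha_i+\delta_i^{d+1})\\
&\le CR_N(\lambda,0)+C\sum_{n\ge0}2^{-n(d+1)}V(\lambda,2^{-n-1})\\
&\le C\big(R_N(\lambda,0)+r\big).\end{aligned}$$
The last step is Lemma 3.1. This proves (b).

(c) Let $S_\pm=\{i\in I_\lambda:N_i(\lambda,\beta\pm\varepsilon\xi)>\lambda\}$. Since $2\varepsilon\xi=(\beta+\varepsilon\xi)-(\beta-\varepsilon\xi)$, we have $S_0\subset S_+\cup S_-$. By the symmetry of $\xi$,
$$R_N(\lambda,0)\le2^p\,\mathbb E\|\varepsilon\xi\mathbf 1_{S_+}\|^p\le2^pR_N(\lambda,f).$$

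Taking $N=\mu$ in (a), (b) and (c) gives (3.1). □

### 3.3 The optimal constant for the whole class

Let $\mathcal M$ be the class of regular rules controlled by $N^\infty$. It contains every rule of Autin's theorem, convex or not.

**Theorem 3.2** *Consider the standard calibration.*

(a) *Let $m>2$ and let $r$ be any moderate rate. Then $\mathrm{MS}(\mu,r)=\mathcal A_\mu(r)$ for all $\mu\in\mathcal M$ if and only if*
$$\varepsilon^{m^2/2-2}L^{-(p+3)/2}=O(r).\tag{3.8}$$

(b) *Let $m>0$ and let $r$ be a usual rate. Then $\mathrm{MS}(\mu,r)=\mathcal A_\mu(r)$ for all $\mu\in\mathcal M$ if and only if*
$$m\ge2\sqrt{1+\frac{sp}{1+2s}}.\tag{3.9}$$

*In both parts, when the condition fails, the rule $N^\infty$ has an empty maxiset although $0\in\mathcal A_{N^\infty}(r)$.*

**Remark 3.1** Condition (3.9) reads $m^2/2-2\ge\gamma$. It implies (3.8) for each of Autin's rates, because $u^\gamma\ge\varepsilon^\gamma$. His theorem therefore holds under (3.9). As $N^\infty$ satisfies his hypotheses, the constant cannot be lowered. The smallest constant valid for all $s$ is $\sqrt{2p+4}$. For $p=2$ this is about $2.83$, against $6.93$.

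We first compute the null risk of maximum-type rules. Put $Q(v)=\mathbb P(|\xi_o|>v)$, and recall that $Q(v)\asymp v^{-1}e^{-v^2/2}$ for $v\ge1$.

**Lemma 3.4** *For each $i\in I_\lambda$, let $T_i\subset I_\lambda$ contain $i$ and have $n_i$ elements. For $v\ge1$, let $H(v)=\{i\in I_\lambda:\max_{i'\in T_i}|\xi_{i'}|>v\}$. Then, with constants depending only on $p$ and $q$,*
$$\mathbb E\|\xi\mathbf 1_{H(v)}\|^p\asymp\sum_{i\in I_\lambda}w_i\big(v^pQ(v)+\min(1,n_iQ(v))\big).$$

*Proof* We have $H(v)=H'\cup H''$, where $H'=\{i\in I_\lambda:|\xi_i|>v\}$ and $H''$ is defined like $H(v)$ with $T_i\setminus\{i\}$ in place of $T_i$.

Lemma 2.1(a), and Lemma 2.1(b) applied to $\xi/v$, give $\mathbb E\|\xi\mathbf 1_{H'}\|^p\asymp v^pQ(v)w(I_\lambda)$. Here we use that $\mathbb E[(1+|\xi_i|/v)^{p+1}\mathbf 1\{|\xi_i|>v\}]\le CQ(v)$ for $v\ge1$.

The event $\{i\in H''\}$ is independent of $\xi_i$. So Lemma 2.1(b) gives $\mathbb E\|\xi\mathbf 1_{H''}\|^p\le C\sum_iw_i\min(1,n_iQ(v))$.

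Finally, Lemma 2.1(a) and (3.3) give $\mathbb E\|\xi\mathbf 1_{H(v)}\|^p\ge c\sum_iw_i\big(1-(1-Q(v))^{n_i}\big)$. The factor in parentheses is comparable to $\min(1,n_iQ(v))$. □

Under the standard calibration, Lemma 3.4 and (2.1) show that the rule $N_i=\max_{i'\in T_i}|x_{i'}|$ satisfies
$$R_N(\lambda,0)\asymp Q+\varepsilon^p\sum_{i\in I_\lambda}w_i\min(1,n_iQ),\qquad Q:=Q(\tau)\asymp\varepsilon^{m^2/2}L^{-1/2}.\tag{3.10}$$

*Proof of Theorem 3.2* By (3.10),
$$R_{N^\infty}(\lambda,0)\asymp Q+\tau^{-p}\min(1,\lambda^{-2}Q)\asymp\begin{cases}\varepsilon^{m^2/2-2}L^{-(p+3)/2}&\text{if }m\ge2,\\ L^{-p/2}&\text{if }m<2.\end{cases}$$
In each part, the stated condition is thus equivalent to $R_{N^\infty}(\lambda,0)=O(r)$. When it holds we have $m>2$, so $N^\infty$ has a gap, and Theorem 3.1(a) and (b) apply. When it fails, Theorem 3.1(c) shows that $\mathrm{MS}(N^\infty,r)$ is empty. For this rule and $f=0$, both $U$ and $V$ vanish, so $0\in\mathcal A_{N^\infty}(r)$. □

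**Remark 3.2** Neither convexity nor the gap can be removed from (3.1). Take the standard calibration and $r=\varepsilon^\gamma$, and put $M(\lambda,x)=\max_{i\in I_\lambda\setminus\{o\}}|x_i|$. Both rules below belong to $\mathcal M$.

1. *Convexity.* Let $m>2$ and $m^2/2-2<\gamma\le m^2/2$. Put $\mu_o=|x_o|$, and $\mu_i=\min(|x_o|,M)$ for $i\ne o$. At $f=0$, nothing is kept unless $|\xi_o|>\tau$, so the risk is $O(\varepsilon^p+Q)=O(r)$ by Lemma 2.1(b). At $f=\psi_o\in\mathcal A_\mu(r)$, everything is kept when the independent events $\{|y_o|>\lambda\}$ and $\{M(\lambda,\xi)>\tau\}$ both occur. By Lemma 2.1(a) and (3.3), the risk is then at least $\varepsilon^{m^2/2-2+o(1)}$. So the maxiset is a nonempty proper subset of $\mathcal A_\mu(r)$.

2. *Gap.* Let $2\gamma\le m^2<4$. Put $\mu_o=M$, and $\mu_i=|x_i|$ for $i\ne o$. This rule is convex. At $f=\psi_o$, the index $o$ is discarded with probability $(1-Q)^{\#I_\lambda-1}$, which decays faster than any power of $\varepsilon$. The risk is therefore $O(\varepsilon^p+Q)=O(r)$. However, $\mu_o(\lambda,\beta)=0$, so $\psi_o\notin W_\mu(r)$.

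## 4 Exact thresholds for particular rules

In this section $r=\varepsilon^\gamma L^b$ is a usual rate.

### 4.1 On hard and block thresholding

Each level is partitioned into blocks that do not depend on $\lambda$, and $\mathcal P_i$ is the block containing $i$. The rules of this subsection are therefore regular.

**Proposition 4.1** *Consider the standard calibration and the maximum-block rule $\mu_i=\max_{i'\in\mathcal P_i}|x_{i'}|$, with $\#\mathcal P_i\asymp(j+2)^a$ for some $a\ge0$. Then $\mathrm{MS}(\mu,r)=\mathcal A_\mu(r)$ if*
$$m^2>2\gamma,\qquad\text{or if}\qquad m^2=2\gamma\ \text{ and }\ a\le b+\frac{p+1}2 .$$
*Otherwise the maxiset is empty. In particular, the exact condition for hard thresholding is $m\ge2\sqrt{sp/(1+2s)}$.*

*Proof* Blocks in $I_\lambda$ have $O(L^a)$ elements, and $L^aQ(\tau/2)\to0$. So the rule has a gap for every $m>0$. By (3.10),
$$R_\mu(\lambda,0)\asymp Q(1+L^{a-p/2})\asymp\varepsilon^{m^2/2}L^{(a-p/2)_+-1/2}.$$
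The result follows from (3.1). □

Hard thresholding at the universal threshold $m=2$ thus has its full maxiset when $s(p-2)\le1$, and an empty one otherwise. The mean-block and maximean-block rules on the same blocks are controlled by the maximum-block rule. So the condition of Proposition 4.1 is sufficient for them too.

We now take a threshold proportional to $\varepsilon$. At each level $j\ge1$, let the blocks have length $l_j=\lceil j\log2\rceil$, except for at most one block with length between $l_j$ and $2l_j$.

**Proposition 4.2** *Let $\lambda=\sqrt\kappa\,\varepsilon$ with $\kappa>1$, and let $\mu_i=\big((\#\mathcal P_i)^{-1}\sum_{i'\in\mathcal P_i}x_{i'}^2\big)^{1/2}$. Then $\mathrm{MS}(\mu,r)=\mathcal A_\mu(r)$ if*
$$\kappa-1-\log\kappa\ge\frac{2sp}{1+2s},$$
*and the maxiset is empty otherwise.*

*Proof* The median of $\chi^2_l$ is less than $l$ (Chen and Rubin 1986), so (2.4) holds with $\eta=1-\kappa^{-1/2}$. Put $h=\kappa-1-\log\kappa$. For a block of length $l$ containing $i$, let $\chi_l^2$ be the sum of the $\xi_{i'}^2$ over the block. Bounding the indicator by $\exp\{(1-1/\kappa)(\chi_l^2-\kappa l)/2\}$ gives
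$$\mathbb E\big[(1+|\xi_i|)^{p+1}\mathbf 1\{\chi^2_l>\kappa l\}\big]\le e^{-lh/2}\,\mathbb E(1+\sqrt\kappa|\xi_i|)^{p+1}.$$
If $h\ge\gamma$, Lemma 2.1(b) and the inequality $\gamma<p$ yield
$$R_\mu(\lambda,0)\le C\varepsilon^p\sum_{j<j_\lambda}2^{j(p-\gamma)/2}\le C\varepsilon^\gamma .$$
Conversely, Cramér's theorem gives $\mathbb P(\chi_l^2>\kappa l)=e^{-lh/2+o(l)}$. Keeping only the level $j_\lambda-1$ in (3.7), we get $R_\mu(\lambda,0)\ge\varepsilon^{h+o(1)}$. This is not $O(r)$ if $h<\gamma$. We conclude by (3.1). □

For $p=2$, the condition holds for all $s$ exactly when $\kappa-\log\kappa\ge3$, that is, $\kappa\ge4.505\ldots$ This is the constant that Cai (1999) chose for his blockwise James–Stein estimator. For the present rule, any smaller $\kappa>1$ gives an empty maxiset for large $s$.

### 4.2 On rules with hereditary constraints

The hard tree rule has scores $\mu_i(\lambda,x)=\max_{i'\in T_i}|x_{i'}|$, where
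$$T_i=\{i'=(j',k')\in I_\lambda:j'\ge j,\ \Delta_{i'}\subset\Delta_i\}.$$
It is convex and regular. Autin (2008b) obtained its $\mathbb L_2$ maxiset for $m\ge4\sqrt3$. When $m\le2$ the gap condition fails at coarse levels. To reach the critical constant, we replace it by the fact that most coefficients of a function in $\mathcal B(r)$ are very small.

**Proposition 4.3** *Under the standard calibration, the hard tree rule satisfies $\mathrm{MS}(\mu,r)=\mathcal A_\mu(r)$ if*
$$m\ge2\sqrt{\frac{s\max(p,2)}{1+2s}},\tag{4.1}$$
*and its maxiset is empty otherwise.*

*Proof* Put $J=j_\lambda\asymp\tau^2$ and $\nu=\min(1,p/2)$. Condition (4.1) reads $\nu m^2/2\ge\gamma$.

*Step 1: the null risk.* Since $\#T_i\asymp2^{J-j}$, (3.10) gives
$$R_\mu(\lambda,0)\asymp Q+\tau^{-p}\sum_{n=1}^{J+1}2^{-np/2}\min(1,2^nQ).$$
The sum is $O(Q)$ if $p>2$, $O(JQ)$ if $p=2$, and $O(Q^{p/2})$ if $p<2$. Hence $R_\mu(\lambda,0)=O(Q^\nu)$, which is $O(\varepsilon^\gamma)$ under (4.1).

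Suppose that (4.1) fails. If $p\ge2$, the term $Q$ is not $O(r)$. If $p<2$, then $m<2$, so $2^JQ\to\infty$ and some $n\le J$ satisfies $2^nQ\asymp1$. The corresponding term has order $\tau^{-p}Q^{p/2}$, which is not $O(r)$. In both cases the maxiset is empty by Theorem 3.1(c).

From now on, assume (4.1) and let $f\in\mathcal B(r)$. This is no restriction, since $\mathcal B(r)$ contains both $\mathrm{MS}(\mu,r)$ and $\mathcal A_\mu(r)$.

*Step 2: few coefficients exceed $\varepsilon/\tau$.* Let $F=\{i\in I_\lambda:|\beta_i|>\varepsilon/\tau\}$. Put $a=\gamma/(2p+2\gamma)$ and $\lambda'=\lambda^{1-a}$, so that $\#I_{\lambda'}\le C\lambda^{-2+2a}$. On $I_\lambda\setminus I_{\lambda'}$ we have $w_i\ge(\lambda')^{-p}\lambda^2$. Lemma 2.1(a) gives
$$(\varepsilon/\tau)^p(\lambda')^{-p}\lambda^2\,\#(F\setminus I_{\lambda'})\le C\|\beta\mathbf 1_{\Lambda\setminus I_{\lambda'}}\|^p\le Cr(\lambda').$$
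Thus $\#(F\setminus I_{\lambda'})\le\lambda^{-2+\gamma/2+o(1)}$. It follows that $\#F\le C\lambda^{-2}\varepsilon^{2c_0}$ for some $c_0>0$.

*Step 3: indices selected by the noise.* Fix $\eta\in(0,1)$ with $\eta m^2\le c_0$. Let $H_0=H(\tau-1/\tau)$, in the notation of Lemma 3.4, and
$$H_1=\{i\in I_\lambda:|\xi_{i'}|>(1-\eta)\tau\text{ for some }i'\in T_i\cap F\}.$$
If $i\in\hat G\setminus G(\lambda,\eta)$, some $i'\in T_i$ satisfies $|y_{i'}|>\lambda$ and $|\beta_{i'}|\le\eta\lambda$. Then $i\in H_1$ if $i'\in F$, and $i\in H_0$ otherwise. Hence
$$\hat G\subset G(\lambda,\eta)\cup H_0\cup H_1.\tag{4.2}$$
Since $Q(\tau-1/\tau)\le CQ$, Lemma 3.4 and Step 1 give
$$\mathbb E\|\varepsilon\xi\mathbf 1_{H_0}\|^p=O(\varepsilon^\gamma).\tag{4.3}$$

Next, $Q((1-\eta)\tau)\le\varepsilon^{m^2/2-c_0}$. By Step 2, the expected number of $i'\in F$ with $|\xi_{i'}|>(1-\eta)\tau$ is at most $e_\lambda=C\lambda^{-2}\varepsilon^{m^2/2+c_0}$. Trees rooted at the same level are disjoint. So the expected number of elements of $H_1$ at level $j$ is at most $C\min(2^j,e_\lambda)\le C2^{j(1-\nu)}e_\lambda^\nu$. Therefore
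$$\lambda^p\,\mathbb E\,w(H_1)\le C\lambda^pe_\lambda^\nu\sum_{j<J}2^{j(p/2-\nu)}\le CJ\varepsilon^{\nu(m^2/2+c_0)}=O(\varepsilon^\gamma).\tag{4.4}$$

Finally, choose $K$ so large that $\Omega=\{\max_{i\in I_\lambda}|\xi_i|\le K\tau\}$ satisfies $\mathbb P(\Omega^c)=O(\varepsilon^{2\gamma})$. On $\Omega$ we have $G(\lambda,K+1)\subset\hat G$.

*Step 4: $\mathcal A_\mu(r)\subset\mathrm{MS}(\mu,r)$.* The loss is at most $C\|\beta\|^p+C\varepsilon^p\sum_{i\in I_\lambda}w_i(1+|\xi_i|)^{p+1}$, which has a bounded second moment by (2.1). So $\Omega^c$ contributes $O(\varepsilon^\gamma)$ to the risk, by the Cauchy–Schwarz inequality. On $\Omega$, (4.2) and Lemma 2.1(a) bound the loss by
$$C\Big(U(\lambda,K+1)+\|\varepsilon\xi\mathbf 1_{G(\lambda,\eta)}\|^p+\|\varepsilon\xi\mathbf 1_{H_0}\|^p+\lambda^pw(H_1)\Big).$$
With (4.3), (4.4) and Lemma 2.1(b), we obtain
$$R_\mu(\lambda,f)\le C\big(U(\lambda,K+1)+V(\lambda,\eta)+\varepsilon^\gamma\big).$$
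By Lemma 3.1, this is $O(r)$ when $f\in\mathcal A_\mu(r)$.

*Step 5: $\mathrm{MS}(\mu,r)\subset\mathcal A_\mu(r)$.* For $\ell=0,1$, let $E_\ell=\{i:\mathbb P(i\in H_\ell)>1/4\}$. By the union bound, the levels that meet $E_0$ satisfy $2^j\le C2^JQ$. Hence $\lambda^pw(E_0)\le CQ^{p/2}=O(\varepsilon^\gamma)$. Also $\lambda^pw(E_1)\le4\lambda^p\,\mathbb E\,w(H_1)=O(\varepsilon^\gamma)$ by (4.4).

By (4.2), $\pi_i\le1/2$ outside $G(\lambda,\eta)\cup E_0\cup E_1$. On $(E_0\cup E_1)\setminus G(\lambda,\eta)$ we have $|\beta_i|\le\lambda$. On $G(\lambda,K+1)$ we have $\pi_i\ge\mathbb P(\Omega)\ge1/2$. Lemmas 3.2 and 2.1(a) now give
$$U(\lambda,\eta)+V(\lambda,K+1)\le C\big(R_\mu(\lambda,f)+\varepsilon^\gamma\big).$$
If $f\in\mathrm{MS}(\mu,r)$, the right side is $O(r)$, and $f\in\mathcal A_\mu(r)$ by Lemma 3.1. □

For $p\ge2$, hard thresholding and the hard tree rule have the same critical constant. Their comparison, previously made at large thresholds, therefore holds wherever their maxisets are nonempty. For $p<2$ and $4sp/(1+2s)\le m^2<8s/(1+2s)$, the order is reversed: hard thresholding has its full maxiset, while the tree rule attains the rate at no function.
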